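\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{A short proof of the finite accessibility test for rational
discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Sarafrazi, Paw\l uszewicz,
Bartosiewicz and Kotta on generically accessible rational discrete-time
systems of dimension $n$: for $k\ge n$, the sets of states that are
non-accessible up to $k$ steps decrease strictly until they stabilize, and
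the accessibility index is finite. The proof shows that the finite first
times of accessibility fill a bounded interval of integers whose left end is
at most $n$. The last bound comes from a flag of subspaces of $\R^n$ along
one trajectory, with no linear algebra over function fields. Any number of
inputs is allowed, accessibility from one point suffices, and submersivity
need not be assumed. The same proof covers analytic systems with a compact
connected semianalytic state space and a connected open input set.
\end{abstract}

\section{Introduction}

Accessibility is one of the basic substitutes for controllability in
nonlinear control theory. A discrete-time system is accessible from a state
if the states attainable from it fill a set with nonempty interior. The
standard criterion asks whether, after some number of steps, the Jacobian of
the final state with respect to the inputs has full rank \cite{JS}. For a
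linear system of dimension $n$ it is enough to look $n$ steps ahead. For
nonlinear systems no bound in terms of $n$ exists.

\begin{example}\label{ex1}
Let $d\ge1$ and consider the scalar system
\[
 x(t+1)=x(t)+1+u(t)\prod_{j=0}^{d-1}(x(t)-j).
\]
Outside $\{0,\dots,d-1\}$ it is accessible in one step. From a point $j$ of
this set the input has no effect until the state reaches $d$, so $d-j+1$
steps are needed. The first times of accessibility are thus exactly
$1,2,\dots,d+1$.
\end{example}

Sarafrazi, Paw\l uszewicz, Bartosiewicz and Kotta \cite[Theorem~9]{SPBK}
showed that a finite test nevertheless exists for each generically
accessible, generically submersive rational system. If $S_k$ is the set of
states that are non-accessible up to $k$ steps, then the chain
$S_n\supseteq S_{n+1}\supseteq\cdots$ stabilizes, and it does so at its first
repetition. They state the same for analytic systems on compact semianalytic
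sets \cite[Theorem~17]{SPBK}. (All numbering refers to the arXiv version.)

Our purpose is to simplify their proof, which is the only one known to us.
Most of its work lies in two preliminary results. The first derives from
submersivity that accessibility persists in time \cite[Lemma~6]{SPBK}. The
second shows that generic accessibility is attained in $n$ steps
\cite[Theorem~8]{SPBK}. It uses a Cayley--Hamilton type computation over a
field of functions with a shift operator, followed by the Baire theorem. That
computation is given for one input only, and one of its steps needs repair
(Remark~\ref{gap}).

We replace both results by one observation. Let $k$ be the least number of
steps in which the system is accessible from any state. There is a trajectory
along which every block of $k$ consecutive inputs gives full rank. By
minimality, the oldest input of a block can never be dropped, and this
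produces a flag of length $k$ in $\R^n$. Hence $k\le n$. The theorem then
takes two paragraphs. We use no submersivity assumption, function field,
shift operator or Baire theorem. Nor do we use the real Nullstellensatz,
which \cite{SPBK} invokes in the analytic case. Only three classical facts
are quoted, and \cite{SPBK} relies on each of them too.

Several ingredients are due to others. The use of Noetherian rings is taken
from \cite{SPBK}, and for observability it goes back to \cite{SR}. Our
argument that no first time of accessibility is skipped is a reformulation of
the invariance argument of \cite{SPBK}. That $n$ steps decide generic
accessibility of submersive systems is known from the linear algebraic
approach over function fields \cite{AKM}; see also \cite{Grizzle}. The
principle that an equality of reachable spaces propagates in time is
classical for linear systems. It was applied to polynomial systems started at
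an equilibrium in \cite{SR}; see \cite[Lemma~4.8]{Sontag}. Imposing several
generic conditions on one input sequence is a standard device \cite{SW}. Our
contribution is the short derivation, chiefly the proof of Lemma~\ref{flag}.
Related work includes a continuous-time counterpart of the theorem \cite{SKB}
and accessibility conditions in terms of germs \cite{BKKW}.

Section~\ref{II} fixes the setting and lists the quoted facts.
Section~\ref{III} contains the rank criterion and the flag argument. The
theorem and the resulting finite test are proved in Section~\ref{IV}.

\section{Preliminaries}\label{II}

We study the system
\begin{equation}\label{sys}
 x(t+1)=\Phi(x(t),u(t)),\qquad \Phi:X\times U\to X,
\end{equation}
where $X\subseteq\R^n$, the set $U\subseteq\R^m$ is open, and $n,m\ge1$.
Interior and measure always refer to the ambient Euclidean space. We assume
throughout that one of the following holds.

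\emph{Rational case.} The set $X$ is open, and the components of $\Phi$ are
quotients of polynomials whose denominators have no zeros on $X\times U$.
(For poles see Remark~\ref{poles}.) We put $\mathcal P=\R[x_1,\dots,x_n]$.

\emph{Analytic case.} The set $X$ is compact and semianalytic, $X$ and $U$
are connected, and $\Phi$ is analytic on a neighborhood of $X\times U$. We
let $\mathcal P$ be the ring of germs along $X$ of analytic functions.

Connectedness is tacit in \cite{SPBK}, where the generic rank of an analytic
matrix is identified with its maximal rank. Without it the analytic theorem
is false (Example~\ref{disc}).

For $x\in X$, $k\ge1$ and $\bu\in U^k$, let $\Phi_x^k(\bu)$ be the state
reached from $x$ under the input sequence $\bu$. Put
$\A_k^+(x)=\Phi_x^k(U^k)$ and $\A^+(x)=\bigcup_k\A_k^+(x)$.

\begin{definition}
The system is \emph{accessible from $x$} if $\A^+(x)$ has nonempty interior,
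and \emph{accessible in $k$ steps from $x$} if $\A_k^+(x)$ does. It is
\emph{generically accessible} if it is accessible from all points of an open
dense subset of $X$.
\end{definition}

\begin{definition}
Let $\tau(x)$ be the least $k\ge1$ such that the system is accessible in $k$
steps from $x$, with $\tau(x)=\infty$ if there is none. Put
\[
 S_k=\{x\in X:\tau(x)>k\},\qquad k^*=\min_{x\in X}\tau(x),
\]
and let $S_\infty$ be the set of states from which the system is not
accessible. The \emph{accessibility index} $r^*$ is the largest finite value
of $\tau$, or $\infty$ if there is no largest one.
\end{definition}

The sets $S_k$, $S_\infty$ and the index $r^*$ are those of \cite{SPBK}. We
quote the following facts.

\begin{enumerate}
\item[(F1)] The image of a $C^\infty$ map from an open subset of $\R^d$ to
$\R^n$ has nonempty interior if the Jacobian has rank $n$ at some point, and
has measure zero otherwise (the implicit function theorem and Sard's theorem
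\cite{Sard}).
\item[(F2)] If an analytic function on a connected open subset of $\R^d$ is
not identically zero, then its zero set has measure zero \cite{Mityagin}.
This applies to polynomials, and to functions analytic near a connected set.
\item[(F3)] The ring $\mathcal P$ is Noetherian. This is Hilbert's basis
theorem in the rational case, and Frisch's theorem on compact semianalytic
sets \cite{Frisch} in the analytic case.
\end{enumerate}

\section{Accessibility Criteria}\label{III}

A trajectory of length $N$ is determined by a point
$(x(0),\bu)\in X\times U^N$. For $0\le s<t\le N$ put
\[
 M_{s,t}=\frac{\partial x(t)}{\partial(u(s),\dots,u(t-1))},\qquad
 V_{s,t}=\operatorname{im}M_{s,t},
\]
and let $V_{t,t}=\{0\}$. Thus $M_{s,t}$ is the Jacobian of
$\Phi_{x(s)}^{t-s}$, and $V_{s+1,t}\subseteq V_{s,t}\subseteq\R^n$. Let
$A(t)$ and $B(t)$ be the derivatives of $\Phi$ in $x$ and in $u$ at
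$(x(t),u(t))$. The chain rule gives
\begin{equation}\label{rec}
 V_{s,t+1}=A(t)V_{s,t}+\operatorname{im}B(t),\qquad s\le t<N.
\end{equation}

Let $g_{s,t}=\det(M_{s,t}M_{s,t}^{T})$, a function of $x(0)$ and
$u(0),\dots,u(t-1)$. In the rational case we clear its nowhere vanishing
denominator, so that $g_{s,t}$ is a polynomial. In both cases (F2) applies to
it, and
\[
 V_{s,t}=\R^n\iff g_{s,t}\ne0 .
\]

By (F1), the system is accessible in $k$ steps from $x$ if and only if
\begin{equation}\label{crit}
 g_{0,k}(x,\bu)\ne0\quad\text{for some }\bu\in U^k,
\end{equation}
and otherwise $\A_k^+(x)$ has measure zero. In particular $\A^+(x)$ has
measure zero when $\tau(x)=\infty$. Hence
$S_\infty=\{x:\tau(x)=\infty\}$.

\begin{lemma}\label{flag}
If the system is accessible from some point, then $S_{k^*}$ has measure zero
and $k^*\le n$.
\end{lemma}

\begin{proof}
Write $k=k^*$, and choose $z\in X$ and $\bu\in U^k$ with
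$g_{0,k}(z,\bu)\ne0$. The function $g_{0,k}(\cdot,\bu)$ vanishes on $S_k$, so
$S_k$ has measure zero by (F2).

Since $\A_k^+(z)$ has nonempty interior, it contains a point $y\notin S_k$,
and $\tau(y)=k$. So some trajectory of length $2k$, going from $z$ through
$y$, has $V_{k,2k}=\R^n$. For $0\le s<k$, deleting its first $k-s$ steps
shows that $g_{s,s+k}$ is not identically zero. The set $X\times U^{2k}$ has
positive measure because $X\supseteq\A_k^+(z)$. By (F2), there is therefore
one trajectory along which
\[
 V_{s,s+k}=\R^n\qquad\text{for all } s=0,\dots,k-1.
\]

Suppose that along this trajectory $V_{s+1,k}=V_{s,k}$ for some $s<k$.
Applying \eqref{rec} to both sides $s$ times gives
$V_{s+1,s+k}=V_{s,s+k}=\R^n$. For $k=1$ this is absurd, and for $k>1$ it
gives $\tau(x(s+1))\le k-1$, contrary to the choice of $k$. Therefore
\[
 \{0\}=V_{k,k}\subsetneq V_{k-1,k}\subsetneq\dots\subsetneq V_{0,k}=\R^n,
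\]
and $k\le n$.
\end{proof}

\section{Finiteness conditions of accessibility}\label{IV}

\subsection{Rational and analytic cases}

\begin{theorem}\label{main}
Let the system \eqref{sys} belong to the rational or the analytic case of
Section~\ref{II}, and let it be accessible from at least one point. Then the
accessibility index $r^*$ is finite, $k^*\le n$, and
\begin{multline}\label{chain}
 X=S_0=\dots=S_{k^*-1}\supsetneq S_{k^*}\supsetneq\dots\supsetneq S_{r^*}\\
 =S_{r^*+1}=\dots=S_\infty .
\end{multline}
In particular:
\begin{enumerate}
\item[(i)] the chain $S_n\supseteq S_{n+1}\supseteq\cdots$ stabilizes, at
$S_\infty$;
\item[(ii)] its inclusions are strict until it stabilizes;
\item[(iii)] $r^*$ is the least $k\ge k^*$ with $S_k=S_{k+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the ideal of $\mathcal P$ generated by all functions
$g_{0,k}(\cdot,\bu)$ with $k\ge1$ and $\bu\in U^k$. By (F3), there is $N$
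such that those with $k\le N$ already generate it. If $\tau(x)>N$, these
generators vanish at $x$ by \eqref{crit}. Then all the functions vanish at
$x$, and $\tau(x)=\infty$. Hence $r^*\le N$.

Take $x$ with $\tau(x)=r^*$. The set $\A^+(x)$ has nonempty interior, so by
Lemma~\ref{flag} some trajectory leads from $x$ to a point outside $S_{k^*}$,
where $\tau=k^*$. Along any trajectory
$\A_j^+(x(t+1))\subseteq\A_{j+1}^+(x(t))$, so $\tau$ falls by at most one at
each step. It therefore takes every integer value from $r^*$ down to $k^*$,
and by definition it has no other finite values. Since
$S_{k-1}\setminus S_k=\{x:\tau(x)=k\}$, this is \eqref{chain}. Together with
$k^*\le n$ from Lemma~\ref{flag}, it gives (i)--(iii).
\end{proof}

A generically accessible system is accessible from some point, so this proves
Theorems~9 and~17(i) of \cite{SPBK}.

\begin{remark}
Part (iii) is stated in \cite{SPBK} without a range for $k$. The initial
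repetitions $S_k=S_{k+1}=X$ must be excluded: a controllable linear system
with $n=3$ and $m=1$ has $S_1=S_2=X$ and $r^*=3$. The proof in \cite{SPBK}
searches from $k=n$, which by \eqref{chain} returns $\max\{n,r^*\}$. For
$m=1$ this is $r^*$, since rank $n$ requires $n$ inputs and so $k^*=n$. For
$x(t+1)=u(t)$ with $n=m=2$ it is $2$, whereas $r^*=1$. The range $k\ge k^*$
is correct in all cases.
\end{remark}

\subsection{The finite test}

The remaining finiteness statements of \cite{SPBK}, Theorems~10 and~17(ii),
follow quickly. For $k\ge n$, let $\overline I_k$ be the ideal of
$\mathcal P$ generated by the functions $q(\cdot,\bu)$, where $q$ is an
$n\times n$ minor of $M_{0,l}$, $n\le l\le k$ and $\bu\in U^l$. In the
rational case $q$ is replaced by its numerator. One may then equally use the
coefficients of $q$ as a polynomial in $\bu$, as \cite{SPBK} does, since they
span the same real vector space as the functions $q(\cdot,\bu)$.

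\begin{corollary}
Under the assumptions of Theorem~\ref{main}:
\begin{enumerate}
\item[(a)] the system is accessible from $x$ if and only if it is accessible
in $r^*$ steps from $x$;
\item[(b)] there is $\kappa\ge n$ with
$\overline I_\kappa=\overline I_{\kappa+1}$. For any such $\kappa$ we have
$r^*\le\kappa$, and the zero set of $\overline I_\kappa$ in $X$ is
$S_\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{rec}, the Jacobian $D\Phi$ has rank $n$ at the last step of any
trajectory of length $k^*$ with $V_{0,k^*}=\R^n$. By (F2), applied to
$\det(D\Phi\,D\Phi^T)$ or its numerator, it has rank $n$ almost everywhere.
So by (F1), if $\A_l^+(x)$ has nonempty interior, then so does
$\A_{l+1}^+(x)=\Phi(\A_l^+(x)\times U)$. Thus the system is accessible in $l$
steps from $x$ exactly when $\tau(x)\le l$, which gives (a).

It also follows that the zero set of $\overline I_k$ in $X$ is $S_k$. The
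integer $\kappa$ exists by (F3), and it satisfies $S_\kappa=S_{\kappa+1}$ and
$\kappa\ge n\ge k^*$. Now \eqref{chain} gives (b).
\end{proof}

\subsection{Remarks on the assumptions}

\begin{remark}\label{poles}
Theorem~\ref{main} also holds for rational $\Phi$ whose denominators have
zeros, if only trajectories avoiding these zeros are admitted. By induction
on $t$, there is a polynomial $h_t$ in $x(0),u(0),\dots,u(t-1)$ such that
$x(t)$ is defined exactly where $h_t\ne0$, and is there a polynomial vector
divided by a power of $h_t$. Multiply $g_{s,t}$ by $h_t$. Then $g_{s,t}\ne0$
means that $x(t)$ is defined and $V_{s,t}=\R^n$. The proofs of
Lemma~\ref{flag} and Theorem~\ref{main} apply unchanged.
\end{remark}

\begin{example}\label{disc}
In the analytic case $X$ must be assumed connected. Let $U=(-1,1)$, and let
$X$ be the union of the squares $Q_j=[-1,1]^2+(3j,0)$, $j=0,1,2$. Put
\[
 \Phi(x,u)=\begin{cases}
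 (x_2+3,\,u), & x\in Q_0,\\
 (x_1+3,\,x_2), & x\in Q_1,\\
 (x_1-6,\,x_2), & x\in Q_2.
 \end{cases}
\]
The system is submersive and accessible everywhere. Accessibility takes two
departures from $Q_0$, so $\tau$ equals $4$ on $Q_0$, $5$ on $Q_2$ and $6$ on
$Q_1$. Hence $S_2=S_3\ne S_4$, and (ii) fails.

The same is true of $U$. The two-mode switched linear system on $\R^3$ in
\cite[Example~1]{MG} has permutation matrices $A_i$, input vectors $B_i$ of
norm at most one, and shortest controllable switching sequence of length $6$.
Let two disjoint intervals encode the mode $i$ and an input $v\in(-1,1)$.
Then $\Phi=\frac12(A_ix+B_iv)$ on the closed unit ball has $\tau\equiv6$, so
$S_3=S_4\ne S_6$.
\end{example}

\begin{remark}\label{gap}
The proof of \cite[Theorem~8]{SPBK} infers, in its equation~(8), that if the
$n$-step Jacobian of a single-input system is singular, then the column of
the newest input is a combination of the other columns. This can fail when
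$\partial\Phi/\partial x$ is singular. For the submersive map
$\Phi(x,u)=(u,x_2)$, the two-step Jacobian has first column zero and second
column $(1,0)^T$. Lemma~\ref{flag} supplies the implication that is needed
there. It compares spaces that differ by the \emph{oldest} input, and their
equality propagates by \eqref{rec} whatever the matrices $A(t)$ are.
\end{remark}

\section{Conclusion}

For rational systems accessible from some point, the finite accessibility
test rests on three properties of the first time of accessibility. Its finite
values are bounded because the polynomial ring is Noetherian. They have no
gaps because it falls by at most one per step. The least of them is at most
$n$ because it is the length of a flag in $\R^n$. With Frisch's theorem in
place of Hilbert's, the same proof applies to analytic systems with a compact
connected semianalytic state space and a connected open input set.

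\end{document}
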